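# Strong faithfulness forces small treewidth in shallow sparse Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independence-based discovery in Bayesian networks is usually analyzed under the assumption that every conditional independence test is reliable. The quantitative form of this assumption is strong faithfulness. We ask which graphs admit even one distribution that satisfies it. For a discrete network, let $L$ be the logarithm of the largest node entropy divided by the weakest conditional mutual information that the graph predicts. For a Gaussian network, let $L$ be three times the logarithm of the inverse of the weakest predicted partial correlation. First, we prove that the moral graph of a network of depth $D$ has no grid of order at least $12D(L+2)$ as an induced minor. Its treewidth is therefore $O((D(L+2))^{10})$ if the Markov boundaries have bounded size, and $O(D(L+2))$ if it is planar. Second, if each node is marginally d-connected to fewer than $\kappa$ others, the skeleton has treewidth below $2\kappa(L+2)$. For bounded $\kappa$ and bounded domains, reliable testing from $n$ samples thus makes exact inference polynomial in $n$ and the number $p$ of nodes. Third, depth cannot be ignored: every bounded-degree graph with a directed Hamiltonian path carries a distribution with polynomial-size domains and $L=O(\log p)$, and inference remains NP-hard for such networks. The results concern tests with arbitrary conditioning sets, not restricted forms of faithfulness.

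**Keywords:** Bayesian network; local discovery; strong faithfulness; information flow; treewidth; induced minor

**Mathematics Subject Classification:** 62H22, 94A15, 05C83

## 1. Introduction

A Bayesian network (BN) $(\mathbb G,\mathbb P)$ consists of a directed acyclic graph (DAG) $\mathbb G$ and a distribution $\mathbb P$ in which every d-separation of $\mathbb G$ is a conditional independence (CI) [2]. Local discovery algorithms recover the parents and children, or the Markov boundary (MB), of a target through CI tests [1, 3]. Their correctness is usually proved by assuming that all these tests are reliable.

Rong and Liu [1] argued that this assumption is unreasonable in large problems. They attributed the failure to insufficient data and to the growing degrees of freedom of the tests. They also described it by extending the metaphor of Cheng et al. [11], in which nodes are valves and a limited force drives information through the network. This leaves a prior question: is the failure a matter of unlucky parameters and imperfect tests, or can the graph alone make it unavoidable?

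In the literature, reliability is quantified by *strong faithfulness*, which requires every dependence predicted by $\mathbb G$ to have strength at least $\lambda$ [4, 5]. Faithful distributions exist for every DAG and are typical [6, 7]. The closest earlier work is that of Uhler et al. [8], who showed that strongly faithful Gaussian parameters can occupy a very small volume. Lin et al. [9] studied the asymptotics of such volumes, and Drton et al. [10] studied how one near violation propagates to others. Volume bounds leave open that well-chosen parameters are strongly faithful on any given graph.

This paper shows that, for shallow sparse networks, strong faithfulness restricts the graph itself, whatever the parameters. With bounded MBs, the treewidth is at most polynomial in the depth and in $\log(1/\lambda)$, for Gaussian variables or discrete variables of bounded entropy. Treewidth governs the cost of exact inference [17]. In this class of networks, the assumption made to justify learning therefore also makes inference feasible. We know of no earlier bound on treewidth in terms of the faithfulness margin.

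Section 2 poses three problems. Section 3 fixes the notation and relates reliability to strong faithfulness. Section 4 gives two laws of information flow, from which Section 5 derives the treewidth bounds. Section 6 treats deep networks, and Section 7 concludes. The proofs and the acronyms are in the appendices.

## 2. Motivation

We use the following weak form of the reliability assumption, with constants $0<\alpha<\beta<1$.

**Assumption 1.** *Whenever $T$ and $X$ are d-connected given $Z$, some test based on $n$ independent samples rejects with probability at least $\beta$ under $\mathbb P$, and with probability at most $\alpha$ under every distribution in which $T$ and $X$ are independent given $Z$. If $\mathbb P$ is Gaussian, only Gaussian null distributions are considered. Denote this assumption by $\mathscr A(n)$.*

The test may be designed with full knowledge of $\mathbb P$, so $\mathscr A(n)$ cannot fail merely because the $G^2$ test is inefficient.

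Problem $\mathscr P_1$ concerns the graphs on which $\mathscr A(n)$ can hold. The next example shows that different tests compete for the same information.

**Example 1.** *Consider $T\to S\to A\to Y$ together with $S\to C\leftarrow Y$. The nodes $T$ and $Y$ are d-connected given $\emptyset$ and also given $\{A,C\}$. Since $\mathrm I(T;Y)\le \mathrm I(T;A)$, the chain rule gives*
$$\mathrm I(T;Y)+\mathrm I(T;Y\mid A,C)\le \mathrm I(T;A,C,Y)\le \mathrm I(T;S).$$
*Under every distribution, one of the two tests receives at most half of the information that reaches $S$.*

A single halving is harmless. The difficulty is to decide when a graph forces many of them in succession.

Problem $\mathscr P_2$ concerns computation: can a network that satisfies $\mathscr A(n)$ be hard to reason with?

Problem $\mathscr P_3$ concerns the role of the edge directions. The skeleton alone does not determine the answer, as Theorems 2 and 3 will show for the following pair.

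**Example 2.** *Take the $k\times k$ grid as skeleton. Direct all edges from the black squares of a checkerboard to the white ones. Then every binary distribution has a predicted dependence of strength $2^{-\Omega(k)}$ or less. Direct them instead along a snake that traverses the rows one after another. Then a distribution with polynomial-size domains gives every predicted dependence at least $k^{-6}$ bits.*

## 3. Graphs and tests

### 3.1. Notation

Throughout, $\mathbb G$ has node set $V$, with $p=|V|$, and at least one edge. Table 1 lists the main symbols.

**Table 1.** Main symbols with descriptions.

| Symbol | Description |
|---|---|
| $\mathrm{An},\ \mathrm{De}$ | Ancestors and descendants of a node or set, including itself |
| $\mathrm{fam}(v)$ | The node $v$ together with its parents |
| $\mathbb G[A]$ | Subgraph induced on $A$ |
| $\mathbb M$ | Moral graph of $\mathbb G$, obtained by making every family a clique |
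| $A\perp_{\mathbb G}B\mid Z$ | d-separation in $\mathbb G$ |
| $D$ | Depth: the number of nodes on a longest directed path |
| $b$ | Largest graphical MB size, that is, the maximum degree of $\mathbb M$ |
| $\kappa$ | $\max_v\lvert\mathrm{De}(\mathrm{An}(v))\rvert$ |
| $\mathrm{tw}$ | Treewidth |

The set $\mathrm{De}(\mathrm{An}(v))$ consists of $v$ and the nodes marginally d-connected to it. In particular, $\kappa$ is bounded when the degree and the depth are bounded.

A set is *ancestral* if it contains the parents of its members. A set in a DAG is *connected* if it is connected in the skeleton. We repeatedly use the moral criterion [12]: for disjoint $A,B,Z$, we have $A\perp_{\mathbb G}B\mid Z$ if and only if $Z$ meets every path from $A$ to $B$ in the moral graph of $\mathbb G[\mathrm{An}(A\cup B\cup Z)]$.

A graph has $F$ as an *induced minor* if it contains disjoint connected sets, one for each vertex of $F$, two of which are joined by an edge exactly when the corresponding vertices are adjacent in $F$.

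### 3.2. CI tests

**Definition 1.** *[Margin and Cost] The minima below range over all nodes $T,X$ and sets $Z$ such that $T$ and $X$ are d-connected given $Z$.*

- *If $\mathbb P$ has finite domains, put $\lambda=\min \mathrm I(T;X\mid Z)$ and $L=\log_2(\max_v \mathrm H(v)/\lambda)$.*
- *If $\mathbb P$ is a nonsingular Gaussian, put $\lambda=\min|\rho(T,X\mid Z)|$ and $L=3\log_2(1/\lambda)$, where $\rho$ is the partial correlation.*

*We call $\lambda$ the margin and $L$ the cost of the BN, with $L=\infty$ if $\lambda=0$.*

All BNs below are of one of these two types. The Gaussian margin is that of [4, 8]. No bound on the Gaussian coefficients or variances is imposed.

**Lemma 1.** *Assume $\mathscr A(n)$ and put $\delta=2(\beta-\alpha)^2$. If each node has at most $s$ configurations, then $L\le\log_2(n\ln s/\delta)$. If $\mathbb P$ is Gaussian, then $L\le\frac32\log_2(4n/\delta)$.*

Reliability thus means $L=O(\log n)$, and it remains to find what a small cost implies about $\mathbb G$.

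## 4. Two laws of information flow

The following notion abstracts the interleaved forward and backward phases of MB discovery [1, 3]. It is purely graphical.

**Definition 2.** *[Search] Let $t$ be a node of a DAG $\mathbb H$, and let $Z_0$ be a set of other nodes. A search for $t$ over $Z_0$ is a finite sequence of node sets that starts at $Z_0$, always contains $Z_0$, and never contains $t$. Each step changes the current set $M$ by adding one node, or by deleting a set $A$ with $t\perp_{\mathbb H}A\mid M\setminus A$. Adding $X$ is productive if $t$ and $X$ are d-connected given $M$. Let $h(\mathbb H,t,Z_0)$ be the supremum of the number of productive steps.*

**Definition 3.** *[Gate] Let $O$ and $C$ be disjoint ancestral sets of $\mathbb H$. A gate between them is a node $g\notin O\cup C$ whose parents all lie in $O\cup C$, with at least one in each set.*

When $\mathbb H$ and $Z_0$ are clear, we write
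$$h(C,g)=h(\mathbb H[C\cup\{g\}],\,g,\,Z_0\cap C).$$

The first law limits the length of a search.

**Lemma 2.** *[Budget] Let $(\mathbb G,\mathbb P)$ have cost $L$. Let $\mathbb H$ be obtained from $\mathbb G$ by deleting all edges that leave a set $Z_0$. If $g$ is a gate of $\mathbb H$ between $O$ and $C$, and $Z_0\subseteq O\cup C$, then $h(C,g)\le 2^L$.*

Its proof uses the telescoping argument familiar from analyses of greedy selection, such as [13]. The second law produces long searches.

**Lemma 3.** *[Doubling] Let $g_1,g_2$ be gates of a DAG $\mathbb H$ between $O$ and $C$, and let $t\in O$. Let $Q_i$ be the set of parents of $g_i$ in $O$. Assume that $Q_1\cap Q_2=\emptyset$ and that each $Q_i$ meets the component of $t$ in $\mathbb H[O]$. If $Z_0\subseteq(O\cup C)\setminus\{t\}$ consists of sinks of $\mathbb H$, then*
$$h(\mathbb H,t,Z_0)\ge h(C,g_1)+h(C,g_2).$$

In the language of valves, the search opens one gate and explores $C$. It then closes the valves in front of that gate, which allows it to release every valve it closed in $C$ at no loss of information. Finally, it opens the other gate and explores $C$ again. The release step resembles the information connection of [1].

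## 5. Treewidth of strongly faithful networks

This section addresses $\mathscr P_1$ and $\mathscr P_2$.

### 5.1. Networks of small depth

**Theorem 1.** *[Excluded Grid] Let $(\mathbb G,\mathbb P)$ be a discrete or Gaussian BN of depth $D$ and finite cost $L$. Then:*

a) *$\mathbb M$ has no $K\times K$ grid as an induced minor with $K\ge 12D(L+2)$.*

b) *$\mathrm{tw}(\mathbb M)\le c\,\big[(D(L+2))^{10}+2^{b^5}\big]$.*

c) *If $\mathbb M$ is planar, then $\mathrm{tw}(\mathbb M)\le c\,D(L+2)$, whatever the MB sizes.*

*Here $c$ is an absolute constant.*

Part (a) holds for every DAG and is the new ingredient. Parts (b) and (c) combine it with the induced grid theorems of Korhonen [14] and Fomin et al. [15].

The obstacle in proving (a) is that conditioning on a node opens all colliders among its ancestors, so colliders cannot be switched independently. We peel the DAG level by level. Either the current top level supplies many independent switches, or it can be removed from the grid at the price of a few rows and columns.

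For example, take any family of DAGs with bounded MBs, depth $p^{o(1)}$ and treewidth $p^{\Omega(1)}$. On such a family, every Gaussian or binary distribution has margin at most $\exp(-p^{\Omega(1)})$.

### 5.2. Networks with short-range marginal dependence

For small $\kappa$, a direct argument gives a linear bound.

**Theorem 2.** *[Logarithmic Treewidth] Let $(\mathbb G,\mathbb P)$ be a discrete or Gaussian BN of finite cost $L$, and let $w$ be the treewidth of its skeleton. Then*
$$w<2\kappa(L+2)\qquad\text{and}\qquad \mathrm{tw}(\mathbb M)<\kappa(w+1).$$

The checkerboard orientation in Example 2 has $\kappa\le13$ and $w=k$. Hence every distribution on it has $L>k/26-2$.

### 5.3. Exact inference

**Corollary 1.** *Fix $\alpha,\beta$ and $s$. Consider BNs that have at most $s$ configurations per node and satisfy $\mathscr A(n)$, with $n\ge2$. The posterior distribution of any node, given any evidence, can be computed exactly with*

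a) *$p^{O(1)}n^{O(1)}$ arithmetic operations, if $\kappa$ is bounded;*

b) *$p^{O(1)}\exp\big(O((D\log n)^{10})\big)$ arithmetic operations, if $b$ is bounded.*

*Proof.* Lemma 1 gives $L=O(\log n)$. A tree decomposition of width $O(\mathrm{tw}(\mathbb M))$ can be found in time $2^{O(\mathrm{tw}(\mathbb M))}p$ [18]. The junction tree algorithm then needs $p^{O(1)}s^{O(\mathrm{tw}(\mathbb M))}$ operations [17]. Apply Theorems 2 and 1(b). □

## 6. Deep networks

This section addresses $\mathscr P_3$ and the sharpness of the bounds. The construction develops the parity networks used to prove the completeness of d-separation [19]; see also [20].

**Theorem 3.** *Let $\mathbb G$ be a DAG on $p$ nodes.*

a) *Suppose $\mathbb G$ has a directed path through all its nodes and out-degree at most $\Delta$. Then it carries a distribution with at most $2^{\Delta+2}p^3$ configurations per node and margin at least $p^{-3}$ bits. For bounded $\Delta$, this gives $L=O(\log p)$.*

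b) *Every $\mathbb G$ carries a distribution with finite domains and $L\le p+3\log_2p+1$.*

Three consequences follow.

- *Depth is necessary.* Order the vertices of a cubic expander, direct its edges forward, and add the edges between consecutive vertices. The result has bounded MBs and treewidth $\Omega(p)$. By (a), it admits $L=O(\log p)$. So the polynomial dependence on $D$ in Theorem 1(b) cannot be replaced by $D^{o(1)}$.

- *Theorem 2 has the right order.* Replace each edge $uv$ of a cubic expander by a collider $u\to c\leftarrow v$. Then $\kappa=7$ and $w=\Omega(p)$. By (b), some discrete distribution, with unrestricted domain sizes, has $L=O(w)$.

- *Deep networks can be hard.* Inference is NP-hard for binary BNs of bounded degree, by Cooper's reduction [21] applied to formulas with boundedly many occurrences of each variable. Given such a BN, add the edges between consecutive nodes of a topological order. Pair each variable with its counterpart in an independent network given by (a). Conditional mutual information adds over independent networks, and the new tables have polynomial size. Hence inference remains NP-hard with bounded MBs, polynomial-size domains and margin at least $p^{-3}$.

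## 7. Conclusions and Discussion

We studied when all CI tests in a BN can be reliable. For shallow sparse networks this is possible only if the treewidth is small, whatever the parameters and whatever the tests. With bounded domains, reliability then also limits the cost of exact inference. Deep networks can escape both conclusions.

We end with two remarks on what has not been proved.

- *Restricted faithfulness.* The weak dependencies that we find may involve distant nodes and large conditioning sets. The theorems do not rule out algorithms that need only adjacency or orientation faithfulness [22], or that tolerate missed dependencies [23]. They show that, on shallow sparse graphs of large treewidth, a useful guarantee cannot rest on the reliability of all tests.

- *The graph conditions.* Small treewidth is not sufficient for small cost, since a chain of cycles of treewidth two can contain an arbitrarily long necklace (Lemma 4). The exponent 10 comes from [14] and is unlikely to be optimal. We do not know whether Theorem 1(b), with a suitable exponent, remains true when only the number of parents is bounded.

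## A. Proofs

### A.1. Proof of Lemma 1

Fix a d-connected triple. Let $\mathbb Q$ have $(T,X,Z)$-marginal $\mathbb P(z)\mathbb P(t\mid z)\mathbb P(x\mid z)$. Give the other variables the same conditional law as under $\mathbb P$, chosen arbitrarily where it is undefined. Then $\mathbb Q$ satisfies the null hypothesis, it is Gaussian if $\mathbb P$ is, and $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm I(T;X\mid Z)$.

Pinsker's inequality for $n$ samples gives $\mathrm I(T;X\mid Z)\ge\delta/n$ nats. The discrete claim follows from $\mathrm H(v)\le\ln s$. In the Gaussian case $\mathrm I=-\frac12\ln(1-\rho^2)$, so
$$\rho^2\ge1-e^{-\delta/(2n)}\ge\delta/(4n).\qquad\square$$

### A.2. Proof of Lemma 2

For conditioning sets that contain $Z_0$, d-separation is the same in $\mathbb G$ and $\mathbb H$. Indeed, the relevant ancestral sets coincide, and so do their moral graphs outside $Z_0$.

Let $Z_0\cap C\subseteq M\subseteq C$ and $A\subseteq C\setminus M$. In $\mathbb H$, the ancestors of $\{g\}\cup A\cup M\cup Z_0$ lie in $O\cup C\cup\{g\}$. Every moral edge that leaves $O$ lies in the clique $\mathrm{fam}(g)$, so a path from $g$ to $A$ can be shortened to avoid $O$. Therefore
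$$g\perp_{\mathbb G}A\mid M\cup Z_0\iff g\perp_{\mathbb H[C\cup\{g\}]}A\mid M.$$

Follow the quantity $\mathrm I(g;M\setminus Z_0\mid Z_0)$ along a search. It starts at zero. A deletion leaves it unchanged, and adding $X$ increases it by $\mathrm I(g;X\mid M\cup Z_0)\ge0$. It never exceeds $J=\mathrm I(g;C\setminus Z_0\mid Z_0)$.

In the discrete case each productive step adds at least $\lambda$, and $J\le\mathrm H(g)$. This proves the claim.

In the Gaussian case each productive step adds at least $\lambda^2/2$ nats. Let $q\in O$ be a parent of $g$ in $\mathbb H$, so that $q\notin Z_0$. Since $O$ and $C$ are disjoint and ancestral, $q$ is independent of $C\setminus Z_0$ given $Z_0$. Let $R^2$ be the fraction of $\mathrm{Var}(g\mid Z_0)$ explained by $C\setminus Z_0$. By this independence,
$$R^2+\rho(g,q\mid Z_0)^2\le1.$$
Adjacent nodes are always d-connected, so $1-R^2\ge\lambda^2$ and $J\le\ln(1/\lambda)$. The number of productive steps is at most $2\lambda^{-2}\ln(1/\lambda)\le\lambda^{-3}=2^L$. □

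### A.3. Proof of Lemma 3

Say that $Q_i$ is *open given* $Z\subseteq O\setminus\{t\}$ if the moral graph of $\mathrm{An}(\{t\}\cup Z\cup Q_i)$ has a path from $t$ to $Q_i$ that avoids $Z$. The path may consist of $t$ alone.

**Step 1.** After possibly exchanging the two indices, there are $Z_1,Z_2\subseteq O\setminus\{t\}$ with
$$Z_0\cap O\subseteq Z_1,\qquad Z_1\cup Q_1\subseteq Z_2,\qquad Q_i\text{ open given }Z_i\quad(i=1,2).$$

Let $S$ be the set of sinks of $\mathbb H[O]$ other than $t$, so that $\mathrm{An}(S\cup\{t\})=O$. Let $\pi_i$ be a shortest path from $t$ to $Q_i$ in the moral graph of $\mathbb H[O]$, and let $q_i$ be its end. The moral neighbors of a sink form a clique, so no interior vertex of $\pi_i$ lies in $S$. Note that $Z_0\cap O\subseteq S\setminus\{q_1,q_2\}$, because each $q_i$ has the child $g_i$.

- **Case 1. One path meets the other set.** Say $\pi_1$ contains $q\in Q_2$. Then $q\ne q_1$, so $q\notin S$ and $t\notin Q_1$. Put $Z_1=S\setminus\{q_1\}$ and $Z_2=S\cup Q_1$. Both relevant ancestral sets equal $O$. The path $\pi_1$ avoids $Z_1$, and its initial segment up to $q$ avoids $Z_2$.

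- **Case 2. Neither path meets the other set.** Then $t\notin Q_1\cup Q_2$. Put $Z_1=S\setminus\{q_1,q_2\}$. By the moral criterion, $t$ is d-connected to $\{q_1,q_2\}$ given $Z_1$. It is therefore d-connected to one of these nodes, say $q_1$, and $Q_1$ is open given $Z_1$. Put $Z_2=Z_1\cup Q_1$. The relevant ancestral set for $Q_2$ is $O$, and $\pi_2$ avoids $Z_2$.

**Step 2.** For disjoint $M,A\subseteq C$ and $i=1,2$,
$$t\perp_{\mathbb H}A\mid Z_i\cup\{g_i\}\cup M\iff g_i\perp_{\mathbb H[C\cup\{g_i\}]}A\mid M.\tag{A.1}$$

Let $E_i$ be the set of parents of $g_i$ in $C$. The moral graph for the left side consists of the moral graphs of $\mathrm{An}(\{t\}\cup Z_i\cup Q_i)\subseteq O$ and $\mathrm{An}(E_i\cup M\cup A)\subseteq C$, together with the clique $\mathrm{fam}(g_i)$. Since $Q_i$ is open, the left side fails exactly when the second graph has a path from $E_i$ to $A$ that avoids $M$. This is also the condition for the right side to fail.

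**Step 3.** Starting from $Z_0$, add nodes to reach $Z_1\cup\{g_1\}\cup(Z_0\cap C)$. By (A.1), any search counted by $h(C,g_1)$ can now be copied, with the same productive steps. Suppose it ends at $M$.

Add nodes to reach $Z_2\cup\{g_1\}\cup M$. In the moral graph of $O\cup C\cup\{g_1\}$, every edge leaving $O$ starts in $Q_1\subseteq Z_2$. So we may delete $\{g_1\}\cup(M\setminus Z_0)$. Finally, add $g_2$ and copy any search counted by $h(C,g_2)$. □

### A.4. Proof of Theorem 1

The *level* of a node is the number of nodes on a longest directed path ending there. Let $V_\ell$ be the ancestral set of nodes of level at most $\ell$, and let $\mathbb M_\ell$ be the moral graph of $\mathbb G[V_\ell]$. Then $\mathbb M_1\subseteq\dots\subseteq\mathbb M_D=\mathbb M$, and $\mathbb M_1$ has no edges.

A *necklace of length $r$* consists of a level $\ell\ge2$ and disjoint sets $O_0,\dots,O_r\subseteq V_\ell$, called *pieces*, with the following properties. Each piece is connected in $\mathbb M_\ell$. The edges of $\mathbb M_\ell$ between different pieces, called *cross edges*, form a matching. This matching consists of exactly two edges between $O_{i-1}$ and $O_i$ for each $i=1,\dots,r$. No cross edge belongs to $\mathbb M_{\ell-1}$.

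**Lemma 4.** *If $\mathbb G$ has a necklace of length $r\ge1$, then every BN on $\mathbb G$ has $L\ge r-1$.*

*Proof.* Put $U=\bigcup_iO_i$. Let $F$ be the set of nodes of $V_\ell$ whose family contains a cross edge. Such a node has level exactly $\ell$, so it has no child in $V_\ell$.

Let $g\in F$, and let $yy'$ be a cross edge in its family. Then $\mathrm{fam}(g)\cap U=\{y,y'\}$, since a third node would create two cross edges with a common end.

Also $g\notin U$. Otherwise $g$ would have an $\mathbb M_\ell$-neighbor in its own piece, because every piece is connected and has at least two nodes. As $g$ has no child in $V_\ell$, this neighbor would be a parent, and hence a third node of $\mathrm{fam}(g)\cap U$.

For each cross edge, choose one node of $F$ whose family contains it. Put $Z_0=V_\ell\setminus(U\cup F)$, and obtain $\mathbb H$ from $\mathbb G$ by deleting the edges that leave $Z_0$. Let $O_i^+$ consist of $O_i$ and the nodes of $Z_0$ that have a parent in $O_i$.

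The family of a node in $V_\ell\setminus F$ meets at most one piece. Hence the sets $O_i^+$ are disjoint and ancestral in $\mathbb H$. Each is connected in $\mathbb H$, because every $\mathbb M_\ell$-edge inside $O_i$ lies in the family of a node of $O_i^+$. The remaining nodes of $Z_0$ have no parents in $\mathbb H$. In $\mathbb H$, the parents of a chosen node are exactly the two ends of its cross edge.

Let $C_i$ be the union of $O_i^+,\dots,O_r^+$ and the chosen nodes between these sets. We claim that
$$h(C_i,g)\ge2^{r-i}$$
for each of the two chosen nodes $g$ between $O_{i-1}$ and $O_i$.

For $i=r$, add the parent of $g$ in $O_r$. For $i<r$, apply Lemma 3 in $\mathbb H[C_i\cup\{g\}]$ with $t=g$, $O=O_i^+\cup\{g\}$, $C=C_{i+1}$ and base set $Z_0\cap C_i$. The set $O$ is connected, and $Q_1,Q_2$ are distinct singletons. The claim follows by downward induction.

Finally, apply Lemma 2 with $C=C_1$ and $O=O_0^+\cup(Z_0\setminus C_1)$. It gives $2^{r-1}\le2^L$. □

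**Lemma 5.** *Let $r\ge1$. If $\mathbb M$ has a $K\times K$ grid as an induced minor with $K\ge12rD$, then $\mathbb G$ has a necklace of length $r$.*

*Proof.* **Step 1: normalizing the grid.** Put $k=6rD$. Keeping alternate rows and columns gives, as an induced minor, the $k\times k$ grid with every edge subdivided once. Let $B_u$ be the set that represents the grid point $u$.

For each grid edge $e=uv$, consider the set that represents its subdividing vertex. Take a shortest path in that set from a neighbor of $B_u$ to a neighbor of $B_v$. Call its first vertex $x_e$, add its other vertices to $B_v$, and discard the rest of the set. The following now hold in $\mathbb M$:

- the sets $B_u$ are connected, with no edges between different ones;
- the vertices $x_e$ are pairwise nonadjacent;
- $x_e$ has a neighbor in $B_u$ exactly when $u$ is an end of $e$.

A *turn* at $u$ is a pair of distinct grid edges $e,f$ at $u$, and it may go straight. Its *level* is the least $\ell$ such that $\mathbb M_\ell$ has a path from $x_e$ to $x_f$ with interior in $B_u$. This level lies between $2$ and $D$.

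**Step 2: peeling.** We maintain sets of *live* rows and columns, initially all of them. Let $\Gamma$ be the subgraph of the grid formed by the live lines within the rectangle bounded by the extreme live lines. We perform rounds $\ell=D,D-1,\dots,2$. At the start of round $\ell$, every turn of $\Gamma$ has level at most $\ell$.

In round $\ell$, call a point *critical* if it lies strictly inside the rectangle and some turn of $\Gamma$ at it has level $\ell$. Stop if at least $6r-2$ live rows, or at least $6r-2$ live columns, contain a critical point. Otherwise, delete all live lines that contain a critical point, together with the four extreme lines.

The new $\Gamma$ contains no critical point and no point on the boundary of the old rectangle. Its turns therefore have level at most $\ell-1$. At most $6r-1$ rows and $6r-1$ columns have been deleted.

If we never stopped, at least $k-(D-1)(6r-1)\ge2$ rows and columns would survive. Then $\Gamma$ would have a turn of level at most $1$, which is impossible. So we stop in some round $\ell$. By symmetry, assume that $6r-2$ live rows contain a critical point.

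**Step 3: choosing rungs.** Select $2r$ of these rows, any two at least three apart in the list of live rows. In each, select a critical point $u$ and a turn of level $\ell$ at $u$.

There is a path in $\Gamma$ from the leftmost to the rightmost live column that takes this turn and stays between the live rows just above and just below $u$. If the turn is horizontal, use the row of $u$. Otherwise, go right along one of these three rows to the column of $u$, follow that column, and continue right along another of the three rows. Call this path a *rung*.

The rungs are vertex-disjoint and meet the two extreme columns only at their ends. Number them $1,\dots,2r$ from top to bottom.

For $i=0,\dots,r$, take the stretch of an extreme column that spans the ends of rungs $2i-1,\dots,2i+2$, ignoring numbers outside $1,\dots,2r$. Use the left column for even $i$ and the right column for odd $i$. These stretches are disjoint.

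Let $\Gamma'$ be the union of the stretches and the rungs. Cutting every rung at its selected turn splits $\Gamma'$ into $r+1$ connected parts. Rungs $2i-1$ and $2i$ join parts $i-1$ and $i$.

**Step 4: returning to $\mathbb M_\ell$.** For every turn of $\Gamma'$, choose a shortest path of $\mathbb M_\ell$ that realizes it. Let $U$ be the union of these paths.

At a selected point, $\Gamma'$ has just one turn. Its path is induced in $\mathbb M_\ell$ and has an edge outside $\mathbb M_{\ell-1}$. Mark one such edge. The marked edges form a matching, because the rungs are disjoint.

By Step 1, every edge of $\mathbb M_\ell[U]$ lies within $B_u\cup\{x_e:e\in\Gamma',\ u\in e\}$ for a single point $u$. Removing the marked edges therefore leaves exactly $r+1$ components, corresponding to the parts of $\Gamma'$. They form a necklace whose cross edges are the marked edges. □

*Proof of Theorem 1.* For (a), put $r=\lfloor L\rfloor+2$. A grid with $K\ge12D(L+2)$ gives a necklace of length $r$ by Lemma 5. Lemma 4 then gives $L\ge\lfloor L\rfloor+1$, a contradiction.

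For (b), Korhonen [14] proved that there is a function $f(K,b)=O(K^{10}+2^{b^5})$ such that every graph of maximum degree at most $b$ and treewidth at least $f(K,b)$ has the $K\times K$ grid as an induced minor. Take $K=\lceil12D(L+2)\rceil$.

For (c), we use the following result [15]. For an absolute constant $c_0$, every connected planar graph of treewidth at least $c_0m$ contracts to the $m\times m$ grid with parallel diagonals in all cells and with one corner joined to the whole boundary. Delete the boundary, keep every third row and column, and contract each crossing with its neighbors. Every surviving diagonal joins two neighbors of the same crossing. We obtain a grid of order $m/3-O(1)$ as an induced minor, and (a) applies. □

### A.5. Proof of Theorem 2

A *bramble* is a family of connected sets, any two of which intersect or are joined by an edge. Seymour and Thomas [16] proved that a graph of treewidth $w$ has a bramble such that no set of at most $w$ vertices meets all its members. Fix such a bramble in the skeleton. Throughout this subsection $Z_0=\emptyset$.

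A *territory* is a connected ancestral set of $\mathbb G$ that contains a member of the bramble. Write $\partial C$ for the set of nodes outside $C$ that are adjacent to $C$. We use the following fact.

$(*)$ *Let $C$ be a territory, let $R\subseteq C$ be closed under taking descendants within $C$, and suppose $|\partial C|+|R|\le w$. Then some component $C'$ of $C\setminus R$ is a territory, and $\partial C'\subseteq\partial C\cup R$.*

Indeed, some member of the bramble avoids $\partial C\cup R$. It touches a member contained in $C$ and is connected, so it lies in $C\setminus R$. The components of $C\setminus R$ are ancestral.

**Lemma 6.** *Let $C$ be a territory with $|\partial C|+2\kappa\le w$. Let $t$ belong to $C$ or have a parent in $C$, and put $\mathbb H=\mathbb G[C\cup\{t\}]$. Then there are a territory $C'\subseteq C$ with $|\partial C'|\le|\partial C|+2\kappa$, a set $O\ni t$, and gates $g_1,g_2$ of $\mathbb H$ between $O$ and $C'$ that satisfy the hypotheses of Lemma 3.*

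*Proof.* Ancestors and descendants are taken in $\mathbb H$. We construct connected ancestral sets $U_j\ni t$ and territories $C_j\subseteq C\setminus\mathrm{De}(U_j)$ such that
$$A_j:=\partial C_j\cap C\subseteq\mathrm{De}(U_j),\qquad|A_j|\le2\kappa.$$
Note that $\partial C_j\subseteq\partial C\cup A_j$.

Put $U_0=\mathrm{An}(t)$, and obtain $C_0$ from $(*)$ with $R=\mathrm{De}(U_0)\cap C$. This set has at most $\kappa$ nodes.

Suppose $|A_j|\le\kappa$. The graph $\mathbb H$ is connected, and $U_j$ is ancestral and misses $C_j$. So some $v\notin U_j$ has a parent in $U_j$. Put $U_{j+1}=U_j\cup\mathrm{An}(v)$ and $R=\mathrm{De}(\mathrm{An}(v))\cap C_j$. Since
$$|\partial C_j|+|R|\le|\partial C|+2\kappa\le w,$$
fact $(*)$ gives a territory $C_{j+1}\subseteq C_j\setminus R$ with $A_{j+1}\subseteq A_j\cup R$. The required properties are preserved.

The sets $U_j$ grow strictly, so eventually $\kappa<|A_j|\le2\kappa$. Put $C'=C_j$, and let $O$ be the complement of $\mathrm{De}(C')$ in $\mathbb H$. Then $O$ is ancestral. It contains $U_j$, because $U_j$ is ancestral and misses $C'$.

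Let $g$ be a member of $\mathrm{De}(C')\setminus C'$ with no proper ancestor in that set. Its parents lie in $O\cup C'$, and one of them lies in $C'$. As $g\ne t$, we have $g\in A_j\subseteq\mathrm{De}(U_j)$.

Since $g\notin U_j$, it has a parent $q\in\mathrm{De}(U_j)$. This parent is not in $C'$, so it is in $O$. A directed path from $U_j$ to $q$ stays in $O$. Thus $g$ is a gate with a parent in the component of $t$ in $\mathbb H[O]$.

Every node of $A_j$ is a child of a node of $C'$, so it descends from such a gate. Choose one such gate $g_1$. Since $|A_j|>\kappa$, some node of $A_j$ lies outside $\mathrm{De}(\mathrm{An}(g_1))$. Let $g_2$ be such a gate from which that node descends. Then $g_2\notin\mathrm{De}(\mathrm{An}(g_1))$, so $g_1$ and $g_2$ share no parent. □

*Proof of Theorem 2.* Let $C$ be a territory with $|\partial C|+2\kappa j\le w$, and let $t\notin C$ have a parent in $C$. We claim that $h(C,t)\ge2^j$. For $j=0$, add a parent of $t$. For $j\ge1$, apply Lemma 6, Lemma 3 and induction.

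If $w<2\kappa$, the first inequality is immediate. Otherwise, apply Lemma 6 to the component of $\mathbb G$ that contains the bramble, with any of its nodes as $t$. We obtain a gate $g$ of $\mathbb G$ between some $O$ and a territory $C'$ with $|\partial C'|\le2\kappa$. The claim and Lemma 2 give
$$2^{\lfloor w/(2\kappa)\rfloor-1}\le h(C',g)\le2^L.$$
Hence $w<2\kappa(L+2)$.

For the second inequality, take a tree decomposition of the skeleton of width $w$, and replace each node in each bag by its family. This gives a tree decomposition of $\mathbb M$ with bags of size at most $\kappa(w+1)$. □

### A.6. Proof of Theorem 3

All sums are modulo 2. Fix an ancestral set $W$ and distinct nodes $T,X\in W$. We first define a *scheme* for $(W,T,X)$.

Each $u\in W$ draws and stores a bit $k_{u,v}$ for every $v\in W$ with $u\in\mathrm{fam}(v)$. Put $\sigma_u=\sum_vk_{u,v}$. Different nodes draw independently and uniformly, subject to $\sigma_u=0$ for $u\notin\{T,X\}$. Each $v\in W$ can compute
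$$y_v=\sum_{u\in\mathrm{fam}(v)}k_{u,v}$$
from its own bits and its parents' values. Summing over $v$ gives
$$\sum_{v\in W}y_v=\sigma_T+\sigma_X.\tag{A.2}$$
A node may also store functions of the $y_v$. Nodes outside $W$ store nothing.

Suppose $T$ and $X$ are d-connected given $Z$, and $W=\mathrm{An}(\{T,X\}\cup Z)$. Take a path $T=u_0,\dots,u_j=X$ that avoids $Z$ in the moral graph of $W$. For each $i$, choose $v_i\in W$ whose family contains $u_{i-1}$ and $u_i$, and add 1 to both $k_{u_{i-1},v_i}$ and $k_{u_i,v_i}$.

This operation is a bijection of the admissible configurations. It fixes every $y_v$ and every bit drawn in $Z$, and it flips $\sigma_T$. Hence $\sigma_T$ is uniform given all the $y_v$ and the bits drawn in $Z$.

(a) Number the nodes $1,\dots,p$ along the directed path. Node 1 draws a label $(m,T,X)$ uniformly from $\{1,\dots,p\}^3$, and every later node copies it from its predecessor. If $T<X\le m$, the nodes run the scheme for $(\{1,\dots,m\},T,X)$, and each $v\le m$ also stores the running sum $y_1+\dots+y_v$. Unused positions hold zeros. A node stores the label and at most $\Delta+2$ bits.

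Consider a d-connected triple with $T<X$, and put $m=\max(Z\cup\{X\})$. Then $\mathrm{An}(\{T,X\}\cup Z)=\{1,\dots,m\}$. Condition on the label $(m,T,X)$. The bit $\sigma_T$ is a function of $T$ and is uniform given $Z$. By (A.2), it is also a function of $Z\cup\{X\}$, since node $m$ stores the total sum. The conditional mutual information under this label is therefore at least one bit.

The label is a function of $X$, so the chain rule gives
$$\mathrm I(T;X\mid Z)\ge\mathrm I(T;X\mid Z,\text{label})\ge p^{-3}.$$

(b) Run the schemes for all $(W,T,X)$ independently. In each scheme, let $v\in W$ also store $y_u$ for every $u\in\mathrm{An}(v)$. There are at most $2^pp^2$ schemes, each using at most $2p$ bits per node.

For a d-connected triple, consider the scheme with $W=\mathrm{An}(\{T,X\}\cup Z)$. The bit
$$\sigma_T+\sum_{u\in\mathrm{An}(T)}y_u$$
is a function of $T$ and is uniform given $Z$. By (A.2), it is also a function of $Z\cup\{X\}$. This scheme contributes at least one bit, and contributions add over independent schemes. Thus $\lambda\ge1$ and $\max_v\mathrm H(v)\le2^{p+1}p^3$. □

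## B. Acronyms

| Acronym | Meaning |
|---|---|
| BN | Bayesian network |
| CI | conditional independence |
| DAG | directed acyclic graph |
| MB | Markov boundary |

## References

1. J. Rong, X. Liu, Local discovery in Bayesian networks by information-connecting, *AIMS Math.*, **9** (2024), 22743–22793.
2. J. Pearl, *Probabilistic reasoning in intelligent systems*, Morgan Kaufmann, 1988.
3. I. Tsamardinos, C. F. Aliferis, A. Statnikov, Algorithms for large scale Markov blanket discovery, *Proc. FLAIRS*, 2003, 376–381.
4. J. Zhang, P. Spirtes, Strong faithfulness and uniform consistency in causal inference, *Proc. UAI*, 2003, 632–639.
5. M. Kalisch, P. Bühlmann, Estimating high-dimensional directed acyclic graphs with the PC-algorithm, *J. Mach. Learn. Res.*, **8** (2007), 613–636.
6. C. Meek, Strong completeness and faithfulness in Bayesian networks, *Proc. UAI*, 1995, 411–418.
7. P. Boeken, P. Forré, J. M. Mooij, Are Bayesian networks typically faithful?, arXiv:2410.16004.
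8. C. Uhler, G. Raskutti, P. Bühlmann, B. Yu, Geometry of the faithfulness assumption in causal inference, *Ann. Statist.*, **41** (2013), 436–463.
9. S. Lin, C. Uhler, B. Sturmfels, P. Bühlmann, Hypersurfaces and their singularities in partial correlation testing, *Found. Comput. Math.*, **14** (2014), 1079–1116.
10. M. Drton, L. Henckel, B. Hollering, P. Misra, Faithlessness in Gaussian graphical models, arXiv:2404.05306.
11. J. Cheng, R. Greiner, J. Kelly, D. Bell, W. Liu, Learning Bayesian networks from data: An information-theory based approach, *Artif. Intell.*, **137** (2002), 43–90.
12. S. L. Lauritzen, A. P. Dawid, B. N. Larsen, H.-G. Leimer, Independence properties of directed Markov fields, *Networks*, **20** (1990), 491–505.
13. G. Bresler, Efficiently learning Ising models on arbitrary graphs, *Proc. STOC*, 2015, 771–782.
14. T. Korhonen, Grid induced minor theorem in graphs of small degree, *J. Combin. Theory Ser. B*, **160** (2023), 206–214.
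15. F. V. Fomin, P. Golovach, D. M. Thilikos, Contraction obstructions for treewidth, *J. Combin. Theory Ser. B*, **101** (2011), 302–314.
16. P. D. Seymour, R. Thomas, Graph searching and a min-max theorem for tree-width, *J. Combin. Theory Ser. B*, **58** (1993), 22–33.
17. S. L. Lauritzen, D. J. Spiegelhalter, Local computations with probabilities on graphical structures and their application to expert systems, *J. R. Stat. Soc. B*, **50** (1988), 157–224.
18. H. L. Bodlaender, P. G. Drange, M. S. Dregi, F. V. Fomin, D. Lokshtanov, M. Pilipczuk, A $c^kn$ 5-approximation algorithm for treewidth, *SIAM J. Comput.*, **45** (2016), 317–378.
19. D. Geiger, J. Pearl, On the logic of causal models, *Uncertainty in Artificial Intelligence 4*, North-Holland, 1990, 3–14.
20. R. J. Evans, Dependency in DAG models with hidden variables, *Proc. UAI*, 2021.
21. G. F. Cooper, The computational complexity of probabilistic inference using Bayesian belief networks, *Artif. Intell.*, **42** (1990), 393–405.
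22. J. Ramsey, P. Spirtes, J. Zhang, Adjacency-faithfulness and conservative causal inference, *Proc. UAI*, 2006, 401–408.
23. E. Jahn, V. Chandrasekaran, F. Eberhardt, L. Schulman, Causal discovery with false positive error control, arXiv:2611.25376.
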